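# Rough Statistics and Multiplicative Limits for Quantized Attention Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate that is exact for its retained information can still exceed the true worst-case error by an arbitrarily large factor. We determine how much information keeps this factor bounded. Consider one output coordinate whose attention weights are perturbed by multipliers in $[1,\kappa]$. The certificate sees the attention output and $m$ further attention-weighted averages of freely chosen value features, all computed exactly. For each fixed $\kappa>1$, a factor independent of the values and the context length is possible if and only if $m\ge4$. On $N+1$ equally spaced values, the best factor is polynomial in $N$ for $m=1,2$, polylogarithmic for $m=3$, and bounded for $m\ge4$. Adding finitely many fixed Lipschitz features, such as higher moments, does not lower the threshold. For $4\le m\le\kappa$, the best uniform factor is $\kappa^{\Theta(1/m)}$. When $\kappa\ge4$, a factor of two therefore takes $\Theta(\log\kappa)$ statistics. The results are information-theoretic, and the constants are large.

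## 1 Introduction

Suppose an attention head reads a quantized cache and must decide whether its output is accurate enough to keep. A fused kernel streams through the tokens without storing their probabilities (Dao et al., 2022). It can, however, carry a few extra weighted sums alongside the output. Anonymous (2026) retains the range, mean, and variance of each value coordinate and derives the exact error envelope for that summary.

Exactness for a summary does not imply tightness for a query. Take the five values $0,\frac12-h,\frac12,\frac12+h,1$. One query divides its attention equally between $\frac12\pm h$. Another puts mass $2h^2$ on each endpoint and the rest on $\frac12$. Both have mean $\frac12$ and variance $h^2$. Their worst-case errors are $h(\kappa-1)/(\kappa+1)$ and at most $(\kappa-1)h^2$, respectively. A valid certificate based on this summary overestimates the second by a factor of at least $1/((\kappa+1)h)$.

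This raises two questions. Can any fixed number of weighted statistics keep the overestimate bounded for every query? If so, how does the best factor depend on their number and on the score uncertainty?

We answer both by optimizing over the statistics themselves. Our contributions concern one coordinate in exact arithmetic:

- **A threshold at four.** For fixed $\kappa$, four extra statistics give a bounded factor and three do not, even when supplemented by finitely many Lipschitz features. The four-statistic certificate is the variance of the values after they are placed on a fractal curve.
- **The cost of score uncertainty.** For $4\le m\le\kappa$, the optimal factor is $\kappa^{\Theta(1/m)}$. The lower bound allows an arbitrary feature vector for each token.

**Related work.** Calver (2026) and Wei et al. (2026) develop runtime certificates, and Gao et al. (2026) tighten their score intervals. Worst-case reweighted means are expectiles, whose sharp variance bound appears in Jakobsons & Vanduffel (2015). Elicitation complexity concerns exact recovery of a statistical property (Frongillo & Kash, 2015). Backurs et al. (2015, Theorem F.3) give a randomized linear sketch for one-dimensional medians. Our guarantees are deterministic and hold for all queries at once.

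Curves whose squared chord length is comparable to $|s-t|$ are classical (Kahane, 1981; Assouad, 1983). They exist in $\mathbb R^3$ but not in the plane; see Naor & Ren (2026, Remark 10) for the latter. Our lower bound excludes arbitrary features and decoders, which need not come from an embedding. Kahane's curves have distortion $1+\xi$ in dimension $O(1/\xi)$. Using them directly gives factor $1+\xi$ with $O(\kappa/\xi)$ statistics, whereas Proposition 8 needs $O(\xi^{-1}\log(2\kappa/\xi))$. We also borrow Assouad's summation of scales by residue class and Minty's (1962) parametrization of monotone sets. Lemma 5 is a finite analogue of the critical case of Sard's theorem (Bates, 1993).

## 2 Problem Setup and Certificate Ratios

Fix one value coordinate, normalized so that $z_i\in[0,1]$, and let $p$ be the computed attention probabilities. As in Anonymous (2026), score errors of size at most $\Delta$ act through multipliers in $[1,\kappa]$, where $\kappa=e^{2\Delta}>1$. Let $Z$ have law $\mu=\sum_ip_i\delta_{z_i}$ and mean $\bar z$, and put $Y=Z-\bar z$. The worst-case output changes are

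$$
D^\pm(\mu)=\max_{x\in[1,\kappa]^n}\frac{\pm\sum_ip_ix_i(z_i-\bar z)}{\sum_ip_ix_i},\qquad D=\max\{D^+,D^-\}.
$$

Throughout, $c$ and $C$ denote positive absolute constants unless stated otherwise. The first lemma is the standard expectile equation.

**Lemma 1 (Hinge equation).** *The number $D^\pm$ is the unique root of the strictly decreasing function $r\mapsto(\kappa-1)\mathbb E(\pm Y-r)_+-r$. Consequently,*

$$
\frac{\kappa-1}{2\kappa}\mathbb E|Y|\le D\le\frac{\kappa-1}{2}\mathbb E|Y|, \tag{1}
$$

$$
D\le r\quad\Longrightarrow\quad\mathbb E(|Y|-r)_+\le\frac{2r}{\kappa-1}. \tag{2}
$$

*Proof.* The stated function equals $\max_x\sum_ip_ix_i(\pm(z_i-\bar z)-r)$, which has the sign of $D^\pm-r$. For (1), use $\mathbb EY_+=\frac12\mathbb E|Y|$ and $\mathbb EY_+-r\le\mathbb E(Y-r)_+\le\mathbb EY_+$ for $r\ge0$, and likewise for $-Y$. Adding the two directions gives (2). □

**Summaries and ratios.** Let $\mathcal Z\subseteq[0,1]$ and $\phi:\mathcal Z\to\mathbb R^m$. The *summary* of $\mu$ is $(\mathbb EZ,\mathbb E\phi(Z))$. The mean is not counted among the $m$ statistics, since attention already computes it. The smallest valid certificate is the *envelope*, the supremum of $D$ over laws with the observed summary. Its worst-case overestimate is

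$$
\rho_\kappa(\phi,\mathcal Z)=\inf\{\rho\ge1:\ D(\nu)\le\rho D(\mu)\text{ whenever }\mu,\nu\text{ have the same summary}\},
$$

where $\mu,\nu$ range over finitely supported laws on $\mathcal Z$ and $\inf\varnothing=\infty$. We write $F$ for the span of $1$, $z$, and the coordinates of $\phi$. Laws with the same summary agree on $F$.

Our lower bounds use a fixed finite $\mathcal Z$, with one token per value. They therefore apply even if the certificate knows the whole value column and chooses a separate feature vector for each token. Mixing both laws with a small multiple of the uniform law shows that strictly positive probabilities give the same bounds.

## 3 A Threshold at Four Statistics

Let $\mathcal Z_N=\{0,1/N,\dots,1\}$.

**Theorem 2 (Four-statistic threshold).** *Let $\kappa>1$.*

*(a) There is a continuous $\phi:[0,1]\to\mathbb R^4$, independent of $\kappa$, with $\rho_\kappa(\phi,[0,1])\le C\kappa$. On $\mathcal Z_N$ with $N\ge3$, three features achieve ratio at most $C\kappa\log^4N$, and one achieves at most $2\kappa N$.*

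*(b) Fix a finite family $\mathcal L$ of Lipschitz functions on $[0,1]$. There are $c,N_0>0$, depending only on $\mathcal L$, such that for all $N\ge N_0$ and $\phi:\mathcal Z_N\to\mathbb R^m$,*

$$
2\kappa\,\rho_\kappa\big((\mathcal L,\phi),\mathcal Z_N\big)\ge
\begin{cases}N^{c},&m\le2,\\(\log N)^{c},&m=3.\end{cases}
$$

*In particular, four is the least number of features with a finite ratio on $[0,1]$, with or without $\mathcal L$.*

**A variance after a change of geometry.** The opening example fails because variance weights a displacement quadratically, while by (1) the error weights it linearly. A rough curve corrects the exponent.

**Proposition 3 (Transformed variance).** *Suppose $\psi:\mathcal Z\to\mathbb R^k$ satisfies*

$$
|s-t|\le\|\psi(s)-\psi(t)\|^2\le A|s-t|. \tag{3}
$$

*Then $\Sigma=\mathbb E\|\psi(Z)\|^2-\|\mathbb E\psi(Z)\|^2$ obeys $D\le(\kappa-1)\Sigma\le2A\kappa D$. Hence the features $(\psi,\|\psi\|^2)$ have ratio at most $2A\kappa$.*

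*Proof.* For an independent copy $Z'$, we have $\Sigma=\frac12\mathbb E\|\psi(Z)-\psi(Z')\|^2$ and $\mathbb E|Y|\le\mathbb E|Z-Z'|\le2\mathbb E|Y|$. Thus $\frac12\mathbb E|Y|\le\Sigma\le A\,\mathbb E|Y|$. Apply (1). □

Appendix A.1 supplies the curves needed for part (a).

**What any bounded ratio requires.** The converse starts with queries concentrated near a single value.

**Lemma 4 (A corner at every value).** *Let $\mathcal Z$ be finite and $\Gamma=2\kappa\rho_\kappa(\phi,\mathcal Z)<\infty$. For each $t\in\mathcal Z$, some $g_t\in F$ satisfies*

$$
|z-t|\le g_t(z)\le\Gamma|z-t|\qquad(z\in\mathcal Z). \tag{4}
$$

*Proof.* Otherwise, separate $F$ from the compact box (4). This gives a signed measure $\sigma=\sigma_+-\sigma_-$ annihilating $F$ with

$$
\Gamma\int|z-t|\,d\sigma_+<\int|z-t|\,d\sigma_-.
$$

Its two parts have the same mass $a$, which we rescale to at most $\frac12$. The laws $\mu=(1-a)\delta_t+\sigma_+$ and $\nu=(1-a)\delta_t+\sigma_-$ have the same summary. Since $t$ is a median of $\nu$, (1) gives

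$$
\mathbb E_\nu|Z-t|\le\mathbb E_\nu|Y|\le\tfrac\Gamma2\,\mathbb E_\mu|Y|\le\Gamma\,\mathbb E_\mu|Z-t|,
$$

a contradiction. □

With three features, these corners produce a planar map on a large subset of the grid that satisfies the lower inequality in (3), up to scaling. Comparing areas does not exclude such a map, because two is the critical dimension. The next lemma does.

**Lemma 5 (Critical planar count).** *Let $0<\alpha\le1\le\beta$, and let $S\subseteq\mathcal Z_N$ have $|S|\ge\alpha N$. If $w:S\to[0,1)^2$ satisfies $|s-t|\le\beta\|w(s)-w(t)\|_\infty^2$, then $\log N\le(2\beta/\alpha)^C$.*

Appendices A.2 and A.3 prove the lemma and part (b).

**Roughness is necessary.** Features with a finite ratio on $[0,1]$ cannot all be differentiable at any interior point $t$. To see this, apply Lemma 4 to $\{t,t\pm h\}$ together with a fixed finite set on which restriction from $F$ is injective. The resulting functions stay bounded in $F$ as $h\to0$, and their second differences at $t$ are at least $2h$. Differentiability would make these differences $o(h)$.

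## 4 Score Uncertainty and the Optimal Ratio

The four-statistic bound grows linearly in $\kappa$. Further statistics reduce the exponent at an inverse-linear rate.

**Theorem 6 (Optimal ratio).** *For every integer $m$ with $4\le m\le\kappa$,*

$$
\kappa^{c/m}\le\inf_{\phi:[0,1]\to\mathbb R^m}\rho_\kappa(\phi,[0,1])\le\kappa^{C/m}.
$$

*The lower bound already holds on a set of $100m+202$ values depending only on $m$ and $\kappa$.*

**Corollary 7 (Statistics for a target ratio).** *If $0<\xi\le1$ and $\kappa\ge\max\{4,\xi^{-2}\}$, the least number of features with ratio at most $1+\xi$ on $[0,1]$ is $\Theta(\xi^{-1}\log\kappa)=\Theta(\Delta/\xi)$.*

The upper bound uses two constructions, one for ratios near one and one for large ratios.

**Proposition 8 (Fine summaries).** *For $\kappa>1$, an integer $M>10$, and $L=\lceil4\log_2(169M\kappa)\rceil$, there are $LM+1$ features with ratio at most $M/(M-10)$ on $[0,1]$.*

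**Proposition 9 (Coarse summaries).** *There is an absolute $C_0\ge1$ with the following property. If $\kappa\ge4$ and the integers $b\ge8$ and $L$ satisfy $b^{L/4-1}\ge C_0\kappa$, there are $7L+1$ features with ratio at most $Cb^2$ on $[0,1]$.*

**Why the logarithm appears.** Reweighting can magnify a rare value's contribution by a factor of $\kappa$. The summary must therefore distinguish tail mass of order $1/\kappa$ from the bulk of the distribution. Both constructions do so by letting two scales share a feature only when their lengths differ by a sufficiently large power of $\kappa$. Conversely, among $100(m+2)$ geometrically spaced values, a determinant argument finds one whose mass can be changed without affecting the summary and with almost no change at larger values. Appendices B and C give the proofs.

## 5 From Ratios to Certified Attention

For a head with $d$ coordinates, let $W_j$ be the width of the interval used to normalize coordinate $j$, and let $B_j$ be its envelope. The decomposition in Anonymous (2026, Section 5) bounds the returned vector's error by

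$$
\|y-O\|_\infty\le E_{\mathrm{arith}}+C_\eta+\max_jW_jB_j,
$$

where the first two terms control output arithmetic and value reconstruction. With features of ratio $\rho$, the last term is within a factor $\rho$ of the exact worst-case key error for the current probabilities and reconstructed values.

The summary uses $dm$ extra weighted sums. They accumulate in the same pass as the output and merge across cache blocks in the same way. With four features, $(\kappa-1)\Sigma$ can replace the envelope. In general, on a finite alphabet, Lemma 1 reduces a budget test to two linear programs, each maximizing a hinge expectation subject to the summary.

## 6 Discussion and Conclusion

No finite list of moments keeps a certificate within a bounded factor of the true worst case, but four rough statistics do. For $\kappa\ge4$, the number needed for a factor of two grows linearly with the score uncertainty $\Delta$ and is independent of context length and value precision.

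**Scope and limitations.** The constants are far too large to recommend these features as written, and no experiment or rounding analysis is reported. The lower bounds allow all probability vectors and cover averages of features that do not depend on them. They do not cover a second pass, selected top probabilities, or features that exploit a particular key matrix. The count of four is per coordinate. The exponents in Theorem 2, the range $m>\kappa$, and the benefit of sharing features across coordinates are not determined here.

## A Complete Proof of the Threshold

### A.1 Curves for Theorem 2(a)

**One feature.** On $\mathcal Z_N$, the map $\psi(z)=\sqrt N\,z$ satisfies (3) with $A=N$. Its mean is already known, so only $z^2$ is needed.

**Three features.** For $\frac12<\theta\le1$, the space $(\mathbb R,|s-t|^\theta)$ embeds in the Euclidean plane with distortion $O((2\theta-1)^{-2})$. This is due to Assouad (1983); see the discussion after Proposition 9 of Naor & Ren (2026). Take $2\theta=1+1/\log N$. On $\mathcal Z_N$ we have $|s-t|/e\le|s-t|^{2\theta}\le|s-t|$, so a rescaling satisfies (3) with $A=O(\log^4N)$.

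**Four features.** We give a lattice version of the classical curve in $\mathbb R^3$. Fix a self-avoiding path of 60 steps from the origin in $\{0,\dots,7\}^2$. Walk from $0$ to $(25,0,0)$ along the first axis. In each of the ten planes $u_1=8,\dots,17$, insert the planar path, alternately forward and backward. The resulting generator is self-avoiding and has 625 steps. Its interior vertices satisfy

$$
\max\{|u_2|,|u_3|\}<\min\{u_1,25-u_1\}.
$$

Starting with a unit edge, repeatedly replace each edge by a scaled copy of the generator aligned with the lattice. Each stage is self-avoiding, because a new vertex determines its parent edge. Indeed, in units where that edge has length 25, the coordinate farthest from $25\mathbb Z$ identifies its direction and position, and rounding the other two coordinates identifies its line.

Stage $k$ has $625^k$ edges of length $25^{-k}$. The constant-speed parametrizations converge uniformly to a curve $\psi$. The piece of $\psi$ belonging to a stage-$k$ edge stays within $\ell_\infty$-distance $\frac7{24}25^{-k}$ of that edge.

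If $|s-t|\le625^{-k}$, the corresponding edges coincide or meet, so $\|\psi(s)-\psi(t)\|_\infty\le3\cdot25^{-k}$. If $|s-t|>2\cdot625^{-k}$, they are disjoint lattice edges at distance at least $25^{-k}$, so $\|\psi(s)-\psi(t)\|_\infty\ge\frac5{12}25^{-k}$. A multiple of $\psi$ therefore satisfies (3) with an absolute $A$. Proposition 3 completes part (a). □

### A.2 Proof of Lemma 5

Put $K=\lceil10\beta/\alpha\rceil$ and repeatedly partition the unit square into $K^2$ equal half-open squares. Let $k$ be the largest integer with $K^{2k}\le N$. Call a square of generation less than $k$ *full* if all its children meet $w(S)$.

In a full square of side $\ell$, any two points of $w(S)$ are joined by a chain in $w(S)$ with at most $K$ steps, each of $\ell_\infty$-length at most $2\ell/K$. The square's preimage thus has diameter at most $4\beta\ell^2/K$. Since $\ell^2N\ge K^2$, it contains at most $5\beta\ell^2N/K$ points. Maximal full squares are disjoint, so together they account for at most $5\beta N/K\le\alpha N/2$ points.

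The other points lie in occupied generation-$k$ squares with no full ancestor. There are at most $(K^2-1)^k$ such squares, and each accounts for at most $\beta K^{-2k}N+1\le2\beta K^{-2k}N$ points. Hence

$$
\alpha/2\le2\beta(1-K^{-2})^k,
$$

which gives $k\le K^2\log(4\beta/\alpha)$. Finally, $\log N<2(k+1)\log K$. □

### A.3 Proof of Theorem 2(b)

Here implicit constants may depend on $\mathcal L$. Padding with zero features, assume $m\in\{2,3\}$. We may assume that $\Gamma=2\kappa\rho_\kappa((\mathcal L,\phi),\mathcal Z_N)$ is finite, and we note that $\Gamma\ge2$.

**Normalization.** Let $F_0=\operatorname{span}(1,z,\mathcal L)$, and let $\|\cdot\|_N$ be the supremum norm on $\mathcal Z_N$. Finite dimensionality bounds $\operatorname{Lip}(h)$ by a constant times $\|h\|_\infty$ on $F_0$. Also $\|h\|_\infty\le\|h\|_N+\operatorname{Lip}(h)/N$. For large $N$, it follows that $\operatorname{Lip}(h)\le A\|h\|_N$ on $F_0$, with $A$ independent of $N$.

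By Auerbach's lemma, $F/F_0$ has a basis of unit vectors whose coordinate functionals have norm one. Lift it to functions $\psi_i$ with $\|\psi_i\|_N\le1$, padding with zeros to obtain $m$ functions. The functions from Lemma 4 can then be written

$$
g_t=h_t+\langle a(t),\psi\rangle,\qquad h_t\in F_0,\quad\|a(t)\|_\infty\le\Gamma,\quad\|h_t\|_N\le4\Gamma.
$$

With $B=(1+4A)\Gamma$, (4) gives

$$
|\langle a(s),\psi(t)-\psi(s)\rangle|\le B|s-t|. \tag{5}
$$

**Removing the Lipschitz features.** The ball of radius $4\Gamma$ in $F_0$ is covered by $\Gamma^{O(1)}$ sets of diameter at most $1/(2A)$. Hence there is $S_1\subseteq\mathcal Z_N$ with $|S_1|\ge\alpha_1N$, where $\alpha_1=\Gamma^{-O(1)}\le1$, on which $\operatorname{Lip}(h_t-h_s)\le\frac12$. Expanding $g_t(s)-g_t(t)+g_s(t)-g_s(s)\ge2|s-t|$ gives

$$
-\langle a(t)-a(s),\psi(t)-\psi(s)\rangle\ge\tfrac32|s-t|\qquad(s,t\in S_1). \tag{6}
$$

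If $\alpha_1N<4$, then $N\le\Gamma^{O(1)}$ and we are done. Otherwise put $\delta=\alpha_1/32$. By (6), any two points of $S_1$ with $\|a\|_\infty\le\delta$ are within $8\delta$ of each other. There are at most $8\delta N+1\le\alpha_1N/2$ such points. Discard them.

**Removing one dimension.** Classify the remaining points by the index of a coordinate of $a(t)$ of largest modulus, and by its value in intervals of length $\delta/(2B)$. Some class $S$ has $|S|\ge\alpha N$ with $\alpha=\Gamma^{-O(1)}\le1$. After relabeling and changing signs, we may assume $a_m(t)=\|a(t)\|_\infty>\delta$ on $S$.

For $s,t\in S$, the number $\lambda=a_m(t)/a_m(s)$ satisfies $|\lambda-1|\le1/(2B)$. Equations (5) and (6) yield

$$
-\langle a(t)-\lambda a(s),\psi(t)-\psi(s)\rangle\ge|s-t|.
$$

Put $v=(a_1,\dots,a_{m-1})/a_m$ and $\psi'=(\psi_1,\dots,\psi_{m-1})$. Then $a(t)-\lambda a(s)=a_m(t)\,(v(t)-v(s),0)$. The map $w=v-\psi'$ takes values in $[-2,2]^{m-1}$ and satisfies

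$$
\|w(t)-w(s)\|_2^2\ge-4\langle v(t)-v(s),\psi'(t)-\psi'(s)\rangle\ge\frac4\Gamma|s-t|.
$$

If $m=2$, the points $w(t)$ are $2/\sqrt{\Gamma N}$-separated in $[-2,2]$. Thus $\alpha N\le1+2\sqrt{\Gamma N}$, and $N\le\Gamma^{O(1)}$.

If $m=3$, apply Lemma 5 to $(w+(2,2))/5$ with $\beta=13\Gamma$. It gives $\log N\le\Gamma^{O(1)}$. □

## B Multiscale Summaries

### B.1 Sharing features between scales

Fix $b\ge2$ and put $\ell_j=b^{-j}$ for $j\ge0$. For a sequence of vectors $y=(y_j)$, let $\operatorname{fold}(y)$ be the concatenation of the $L$ sums $\sum_{j\equiv l\ (\mathrm{mod}\ L)}y_j$.

**Lemma 10 (Folding).** *If $s>0$ and $\|y_j\|,\|y'_j\|\le A\min\{\sqrt{\ell_j},s/\sqrt{\ell_j}\}$ for all $j$, then*

$$
\Big|\langle\operatorname{fold}(y),\operatorname{fold}(y')\rangle-\sum_j\langle y_j,y'_j\rangle\Big|\le169A^2b^{-L/4}s.
$$

*Proof.* The norm bound is $A\sqrt s\,\omega_j$, where $\omega_j=b^{-|j-j_0|/2}$ and $j_0=\log_b(1/s)$. Distinct congruent indices satisfy $\omega_j\omega_{j'}\le b^{-L/2}$, and hence $\omega_j\omega_{j'}\le b^{-L/4}\sqrt{\omega_j\omega_{j'}}$. Sum over these pairs, using $\sum_j\sqrt{\omega_j}\le2/(1-2^{-1/4})<13$. □

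### B.2 Proof of Proposition 8

**Features.** Take $b=2$. Let $s_{jk}$ be the integrated Haar function, namely the tent on $[k\ell_j,(k+1)\ell_j]$ with slopes $\pm\ell_j^{-1/2}$ and height $\sqrt{\ell_j}/2$. Parseval's identity for the indicator of the interval between $z$ and $t$ reads

$$
|z-t|=(z-t)^2+\sum_{j,k}(s_{jk}(z)-s_{jk}(t))^2.
$$

Set $\gamma_j=\sum_ks_{jk}\,e_{k\bmod M}$, with values in $\mathbb R^M$, and $\psi=\operatorname{fold}((\gamma_j)_j)$. The features are $\psi$ and $z^2+\|\psi\|^2$. For every $t$, the space $F$ contains

$$
K_t(z)=(z-t)^2+\|\psi(z)-\psi(t)\|^2.
$$

Suppose $t\in\ell_J\mathbb Z$. The quantity $\|\gamma_j(z)-\gamma_j(t)\|^2$ equals the level-$j$ Parseval sum unless $z$ and $t$ lie inside distinct cells with congruent indices. That requires $j<J$ and $|z-t|>(M-1)\ell_j$, and it changes the sum by at most $\ell_j/2$. Summing these discrepancies and applying Lemma 10 with $A=1$ gives

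$$
\big|K_t(z)-|z-t|\big|\le\frac{|z-t|}{M\kappa}+\frac{|z-t|}{M-1}\,\mathbf 1\{|z-t|>2(M-1)\ell_J\}. \tag{7}
$$

**Ratio.** Let $\mu,\nu$ have the same summary, with mean $\bar z$ and $R=D(\nu)>D(\mu)$. Assume $R=D^+(\nu)$; the other direction is symmetric. Choose $J$ with $2R/M<\ell_J\le4R/M$. Let $t$ be the largest multiple of $\ell_J$ not exceeding $\bar z+R$, so that $t\in[0,1]$.

Put $w(z)=(|z-\bar z|-R)_+$, so that $|z-t|\le w+2R$. The indicator in (7) requires $|z-t|>3R$, which implies $w>R$ and $|z-t|<3w$. The error in (7) is therefore at most

$$
\frac{w+2R}{M\kappa}+\frac{4w}{M}.
$$

By (2), its expectation under either law is at most $10R/(M(\kappa-1))$. The two laws agree on $K_t$ and on $z$, and $2(z-t)_+=|z-t|+z-t$. Consequently,

$$
(\kappa-1)\mathbb E_\mu(Z-t)_+\ge(\kappa-1)\mathbb E_\nu(Z-t)_+-\frac{10R}M\ge R\Big(1-\frac{10}M\Big).
$$

The last step uses $t\le\bar z+R$ and the hinge equation for $\nu$. Since $t-\bar z\ge R(1-10/M)$, Lemma 1 gives $D(\mu)\ge R(1-10/M)$. □

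### B.3 Proof of Proposition 9

**Features.** Let $\chi:\mathbb R\to\mathbb R^2$ traverse the boundary of the unit square at unit speed, with period four and corners at the integers. Then

$$
\tfrac12|u-v|\le\|\chi(u)-\chi(v)\|\le|u-v|\qquad\text{for }|u-v|\le2.
$$

Let $f$ be the continuous even function of period four that equals $u^2$ on $[0,\frac34]$, is linear on $[\frac34,1]$, and vanishes on $[1,2]$. Define

$$
\gamma(u)=\big(\chi(u),\|\chi(u)\|^2,f(u),f(u-1),f(u-2),f(u-3)\big)\in\mathbb R^7,
$$

and put $\gamma_j(z)=\sqrt{\ell_j}\,\gamma(z/\ell_j)$. The features are $\psi=\operatorname{fold}((\gamma_j)_j)$ and $\|\Pi\psi\|^2$, where $\Pi$ keeps the first two coordinates of each block and sets the others to zero.

**A test function that ignores the bulk.** Fix $J\ge1$, $\ell=\ell_J$, and $t\in\ell\mathbb Z\cap[0,1]$. Put $\beta=\sum_{j<J}\ell/\ell_j\le1/(b-1)$ and

$$
T_j(z)=\ell_j\|\chi(z/\ell_j)-\chi(t/\ell_j)\|^2,\qquad G(z)=\sum_{j<J}T_j(z)-\beta\ell f\Big(\frac{z-t}\ell\Big).
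$$

We claim that on $[0,1]$,

$$
0\le G\le C|z-t|,\qquad G=0\ \text{ if }|z-t|\le\tfrac34\ell,\qquad G\ge\frac{|z-t|}{28b}\ \text{ if }|z-t|\ge\ell. \tag{8}
$$

The upper bound follows by summing $T_j\le\min\{2\ell_j,(z-t)^2/\ell_j\}$.

If $|z-t|\le\ell$, then $z$ and $t$ share a closed cell at every level $j<J$. Thus $T_j=(z-t)^2/\ell_j$ and $G=\beta\ell(u^2-f(u))$, where $u=(z-t)/\ell$. This is nonnegative and vanishes for $|u|\le\frac34$.

If $|z-t|\ge\ell$, take the largest $j<J$ with $|z-t|\le2\ell_j$. Then $\ell_j\le b|z-t|$, so $T_j\ge|z-t|/(4b)$. The subtracted term is zero for $\ell\le|z-t|\le3\ell$. Beyond that range it is at most $9\ell/(16(b-1))\le3|z-t|/(14b)$. This proves (8).

**Approximation in $F$.** Put $y_j=\gamma_j(z)-\gamma_j(t)$. We have both $T_j=\langle y_j,\Pi y_j\rangle$ and $T_j=\langle y_j,a_j\rangle$, where

$$
a_j=\sqrt{\ell_j}\,\big(-2\chi(t/\ell_j),1,0,0,0,0\big).
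$$

Also $\ell f((z-t)/\ell)=\langle y_J,\sqrt\ell\,e\rangle$ for one of the last four coordinate vectors $e$. Set $a'_j=0$ for $j<J$, $a'_J=a_J+\beta\sqrt\ell\,e$, and $a'_j=a_j$ for $j>J$. Then

$$
G=\sum_j\langle y_j,\Pi y_j-a'_j\rangle.
$$

The function $\widetilde G=\langle\operatorname{fold}(y),\Pi\operatorname{fold}(y)-\operatorname{fold}(a')\rangle$ belongs to $F$. Since $\gamma$ is bounded and Lipschitz, Lemma 10 applies with $s=\ell+|z-t|$ and an absolute $A$. It gives

$$
|\widetilde G-G|\le Cb^{-L/4}(\ell+|z-t|). \tag{9}
$$

**Ratio.** Let $\mu,\nu$ have the same summary, and suppose $D(\mu)\le\ell/8$. Choose $t$ within $\ell/2$ of their mean $\bar z$. If $|z-t|>\frac34\ell$, then $|z-\bar z|-\ell/8\ge|z-t|/6$. By (2),

$$
\mathbb E_\mu\big[|Z-t|\,\mathbf 1\{|Z-t|>\tfrac34\ell\}\big]\le2\ell/\kappa.
$$

Hence $\mathbb E_\mu G\le C\ell/\kappa$ and $\mathbb E_\mu|Z-t|\le2\ell$. Write $X=\mathbb E_\nu[|Z-t|\,\mathbf 1\{|Z-t|\ge\ell\}]$. The laws agree on $\widetilde G$, so (8) and (9) give

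$$
\frac X{28b}\le\frac{C\ell}\kappa+Cb^{-L/4}(5\ell+X).
$$

For a sufficiently large $C_0$, this implies $X\le Cb\ell/\kappa$. Since $\mathbb E_\nu(|Y|-\frac32\ell)_+\le X$, Lemma 1 yields $D(\nu)\le Cb\ell$.

If $0<D(\mu)\le1/(8b)$, the largest admissible $J$ has $\ell<8bD(\mu)$, which proves the claim. If $D(\mu)=0$, let $J\to\infty$. If $D(\mu)>1/(8b)$, use $D(\nu)\le1$. □

### B.4 Upper bound in Theorem 6

For $M\le\kappa$, Proposition 8 uses at most $C_1M\log\kappa$ features, with an absolute $C_1\ge1$. There are three cases.

1. If $m<57$, Theorem 2(a) gives ratio at most $C\kappa\le\kappa^{C'/m}$.
2. If $m\ge20C_1\log\kappa$, take $M=\lfloor m/(C_1\log\kappa)\rfloor$, so that $20\le M\le\kappa$. The ratio is at most $1+20/M\le\kappa^{40C_1/m}$.
3. Otherwise take $L=\lfloor(m-1)/7\rfloor\ge8$ and $b=\max\{8,\lceil(C_0\kappa)^{8/L}\rceil\}$. Proposition 9 gives ratio at most $C\kappa^{C/m}$. The leading constant can be absorbed because $\kappa^{1/m}\ge e^{1/(20C_1)}$. □

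## C The Matching Lower Bound

### C.1 Lower bound in Theorem 6

Put $n=100(m+2)$ and $q=\kappa^{1/(4n)}$, and let $z_i=q^{i-n}/8$ for $0\le i\le n$. We use the alphabet $\{0,z_1,\dots,z_n,1\}$. Since $4\le m\le\kappa$, we have $n\le150\kappa\le\kappa^5$ and $q-1\ge1/(4n)\ge\kappa^{-6}$.

**An invisible perturbation.** The signed measures on $z_1,\dots,z_n$ that annihilate $F$ form a subspace of $\mathbb R^n$ of codimension at most $m+2$. Let $P$ be the orthogonal projection onto its orthogonal complement, and put $Q=I+(\kappa^{25}-1)P$. Then $\det Q\le\kappa^{n/4}$.

By the Schur complement formula, the ratios of consecutive leading principal minors are

$$
d_j=\min\{u^\top Qu:\ u_j=1,\ u_i=0\text{ for }i>j\}.
$$

Their product is $\det Q$, so some $d_j\le\kappa^{1/4}$. For the corresponding minimizer $u$,

$$
\|u\|_2\le\kappa^{1/8},\qquad\|Pu\|_1\le\Big(\frac{n\kappa^{1/4}}{\kappa^{25}-1}\Big)^{1/2}\le\kappa^{-9}.
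$$

Thus $\sigma=u-Pu$ annihilates $F$ and satisfies

$$
\sigma_j\ge\tfrac12,\qquad\sum_{i>j}|\sigma_i|\le\kappa^{-9},\qquad\|\sigma\|_1\le13\kappa^{5/8}. \tag{10}
$$

**Two laws with the same summary.** Put $t=z_{j-1}$ and $a=1/(200(\kappa-1))$. Every $z_i$ is at most $\kappa^{1/4}t$, and (10) gives $a\|\sigma\|_1\le\kappa^{-1/4}/10$. Hence

$$
r_0:=a\int z\,d\sigma_-\le\frac t{10},\qquad
\tau:=(\kappa-1)a\int(z-t)_+\,d\sigma_-\le\frac{\kappa^{-35/4}\,t}{200}\le\frac{z_j-t}{9000}.
$$

Define

$$
\beta=\frac{t-r_0-\tau}{1+(\kappa-1)(1-t)}.
$$

Since $t\le\frac18$ and $\kappa\ge4$, we have $0<\beta\le8t/29$ and $(\kappa-1)\beta\le1$. Let

$$
\mu=a\sigma_-+\beta\delta_1+\beta_0\delta_0,\qquad\nu=a\sigma_++\beta\delta_1+\beta_0\delta_0,
$$

where $\beta_0>0$ makes the total mass one. These laws have the same summary, with mean $\bar z=r_0+\beta<t/2$.

**Their errors differ.** The choice of $\beta$ gives

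$$
(\kappa-1)\mathbb E_\mu(Z-t)_+=\tau+(\kappa-1)\beta(1-t)=t-\bar z,
$$

so $D^+(\mu)=t-\bar z$. The values are nonnegative, so $D^-(\mu)\le\bar z<t-\bar z$. Hence $D(\mu)=t-\bar z$.

Put $\theta=1/1000$ and $t'=t+\theta(z_j-t)$. Counting only the atoms of $\nu$ at $1$ and $z_j$,

$$
(\kappa-1)\mathbb E_\nu(Z-t')_+\ge t-\bar z-\tau-(t'-t)+\frac{z_j-t'}{400}\ge t'-\bar z.
$$

The second inequality holds because $(1-\theta)/400\ge2\theta+1/9000$. Lemma 1 gives $D(\nu)\ge t'-\bar z$, and therefore

$$
\frac{D(\nu)}{D(\mu)}\ge\frac{t'}t=1+\theta(q-1)\ge q^\theta=\kappa^{1/(4000n)}.\qquad\square
$$

### C.2 Proof of Corollary 7

For the upper bound, take $M=\lceil20/\xi\rceil\le21\sqrt\kappa$ in Proposition 8. Then $L=O(\log\kappa)$ and the ratio is at most $1+\xi$.

Conversely, suppose $m$ features have ratio at most $1+\xi$. Theorem 2 gives $m\ge4$. If $m\le\kappa$, Theorem 6 gives $m\ge c\,\xi^{-1}\log\kappa$. Otherwise $m>\kappa\ge\sqrt\kappa\log\kappa\ge\xi^{-1}\log\kappa$. □
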